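# A DIRECT PROOF OF CONSISTENCY FOR THE KERNEL ESTIMATOR OF A COPULA

Claude

*Autonomous unpublished manuscript*

Key words and phrases: copula, kernel smoothing, strong consistency, sample quantiles.

## ABSTRACT

Carriere (1994) estimated the copula $C$ of a continuous $p$-variate distribution function from an independent and identically distributed sample. His theorem states that, for continuous kernel distribution functions converging weakly to the unit mass at the origin, the estimator $\tilde C_n$ is a copula and converges weakly to $C$ almost everywhere. We prove this theorem, under the same hypotheses, by squeezing $\tilde C_n(\mathbf u)$ between two values of the ordinary empirical distribution function, up to an error that vanishes. The convergence argument consists of two lines of inequalities and the strong law of large numbers for indicator variables. It needs no prior consistency theorem for the smoothed distribution and no theorem on the convergence of copulas.

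## 1. INTRODUCTION

Fix $p\ge 1$ and a random vector $\mathbf X$ in $R^p$ whose distribution function $H$ is continuous. Write $F_1,\dots,F_p$ for its marginals and put $\mathbf F(\mathbf x)=(F_1(x_1),\dots,F_p(x_p))^T$. A *copula* is a distribution function whose marginals are uniform on $[0,1]$. The copula of $H$ is
$$C(\mathbf u)=P(\mathbf F(\mathbf X)\le \mathbf u).$$

Inequalities between vectors, strict or not, are meant in every coordinate. A scalar added to a vector is added to every coordinate. The formula $G(\mathbf x)=P(\mathbf Y\le\mathbf x)$ defines the distribution function of any random vector $\mathbf Y$ on all of $[-\infty,\infty]^p$, so the marginal $G_k$ is obtained by setting the other coordinates equal to $\infty$. For $t\in[0,1]$ put $G_k^{-1}(t)=\inf\{x\in[-\infty,\infty]:G_k(x)\ge t\}$. The union bound gives
$$0\le G(\mathbf b)-G(\mathbf a)\le\sum_{k=1}^p\{G_k(b_k)-G_k(a_k)\}\qquad\text{for }\mathbf a\le\mathbf b. \tag{1.1}$$
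The symbol $\Rightarrow$ denotes weak convergence. This means convergence of distribution functions at the continuity points of the limit or, equivalently, convergence of the integrals of all bounded continuous functions.

The first lemma is classical. Its second part is the probability integral transform, which underlies the continuous case of the theorem of Sklar (1959). We include a proof for completeness.

**Lemma 1.1.** Suppose $\mathbf Y$ has a distribution function $G$ that is continuous on $R^p$. Then

i) each $G_k$ is continuous;

ii) the distribution function of $(G_1(Y_1),\dots,G_p(Y_p))^T$ is a copula, and it equals $G(G_1^{-1}(u_1),\dots,G_p^{-1}(u_p))$ for $\mathbf u\in[0,1]^p$.

*Proof:* Let $\mathbf e_k$ be the $k$-th unit vector. For $\mathbf x\in R^p$,
$$P(\mathbf Y\le\mathbf x,\ Y_k=x_k)\le G(\mathbf x)-G(\mathbf x-h\mathbf e_k)\to0\quad\text{as }h\downarrow0.$$
Sending the other coordinates of $\mathbf x$ to $\infty$ gives $P(Y_k=x_k)=0$, which is i).

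By i), $G_k(G_k^{-1}(t))=t$ on $[0,1]$. For $0\le t<s\le1$,
$$\{Y_k\le G_k^{-1}(t)\}\subset\{G_k(Y_k)\le t\}\subset\{Y_k\le G_k^{-1}(s)\},$$
and the outer events have probabilities $t$ and $s$. Letting $s\downarrow t$ shows that the first two events both have probability $t$. For $t=1$ this follows from the first inclusion alone. So $G_k(Y_k)$ is uniform, and the first two events differ by a null set. Taking $t=u_k$ and intersecting over $k$ gives ii). ■

Earlier routes to the theorem have two stages. They establish convergence of the smoothed distribution and then transfer it to the copula. Carriere (1994) uses a generalized Lebesgue convergence theorem for the first stage, and a multivariate Pólya theorem together with test functions for the second. General results on the transfer are given by Sempi (2004) and by Lindner and Szimayer (2005). Closely related consistency theorems are due to Deheuvels (1979) for the unsmoothed empirical copula and to Faugeras (2013) for a version smoothed by added noise.

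The proof below has one stage. It combines two textbook devices: the inequality behind Slutsky's theorem (Cramér, 1946, Section 20.6) and the bracketing of a sample quantile (Serfling, 1980, Section 2.3). Neither device is new. Our contribution is to show that together they reach the copula directly, so that the transfer stage can be dropped.

## 2. A BOUND FOR KERNEL DISTRIBUTION ESTIMATORS

Let $\mathbf X_1,\mathbf X_2,\dots$ be independent copies of $\mathbf X$. Let $K_1,K_2,\dots$ be distribution functions on $R^p$ with $K_n\Rightarrow\delta_0$, the unit mass at the origin. The empirical distribution function and its smoothed version are
$$\hat H_n(\mathbf x)=\frac1n\sum_{i=1}^n \mathrm I(\mathbf X_i\le\mathbf x),\qquad \tilde H_n(\mathbf x)=\frac1n\sum_{i=1}^nK_n(\mathbf x-\mathbf X_i). \tag{2.1}$$
Their vectors of marginals are written $\hat{\mathbf F}_n$ and $\tilde{\mathbf F}_n$, with components $\hat F_{kn}$ and $\tilde F_{kn}$.

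**Lemma 2.1.** Fix $\epsilon>0$, and let $\eta_n$ be the mass that $K_n$ puts outside $[-\epsilon,\epsilon]^p$. Then $\eta_n\to0$, and for every sample and every $\mathbf x\in[-\infty,\infty]^p$,
$$\hat H_n(\mathbf x-\epsilon)-\eta_n\ \le\ \tilde H_n(\mathbf x)\ \le\ \hat H_n(\mathbf x+\epsilon)+\eta_n. \tag{2.2}$$
In particular, the same inequalities hold between $\hat{\mathbf F}_n$ and $\tilde{\mathbf F}_n$.

*Proof:* With $\|\cdot\|$ the maximum norm, $\eta_n\le\int\min(1,\|\mathbf z\|/\epsilon)\,dK_n(\mathbf z)\to0$. For a fixed sample, $\tilde H_n$ is the distribution function of $\mathbf W+\mathbf Z$, where $\mathbf W$ and $\mathbf Z$ are independent with distribution functions $\hat H_n$ and $K_n$. Outside an event of probability $\eta_n$ we have $\|\mathbf Z\|\le\epsilon$. In that case $\mathbf W\le\mathbf x-\epsilon$ implies $\mathbf W+\mathbf Z\le\mathbf x$, which implies $\mathbf W\le\mathbf x+\epsilon$. ■

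## 3. CONVERGENCE OF THE COPULA ESTIMATOR

For $\mathbf u\in[0,1]^p$ put $\tilde{\mathbf F}_n^{-1}(\mathbf u)=(\tilde F_{1n}^{-1}(u_1),\dots,\tilde F_{pn}^{-1}(u_p))^T$. Carriere's estimator is
$$\tilde C_n(\mathbf u)=\tilde H_n\big(\tilde{\mathbf F}_n^{-1}(\mathbf u)\big). \tag{3.1}$$
It extends to $R^p$ by replacing $\mathbf u$ with the nearest point of $[0,1]^p$.

**Theorem 3.1** (Carriere, 1994)**.** Suppose $\mathbf X_1,\mathbf X_2,\dots$ are independent with a common continuous distribution function $H$, each $K_n$ is continuous, and $K_n\Rightarrow\delta_0$. Then each $\tilde C_n$ is a copula. With probability one, $\tilde C_n(\mathbf u)\to C(\mathbf u)$ simultaneously for all $\mathbf u\in R^p$. In particular, $\tilde C_n\Rightarrow C$ a.e.

*Proof:* By (2.1), $\tilde H_n$ is continuous. So $\tilde C_n$ and $C$ are copulas by Lemma 1.1, and it suffices to prove convergence on $[0,1]^p$.

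By the strong law of large numbers, with probability one $\hat H_n(\mathbf x)\to H(\mathbf x)$ at all of the countably many points whose coordinates are rational or infinite. This includes $\hat{\mathbf F}_n(\mathbf x)\to\mathbf F(\mathbf x)$ at those points. Fix a sample sequence with this property.

Let $\mathbf u\in(0,1)^p$. Take rational vectors $\mathbf a,\mathbf b$ with $\mathbf F(\mathbf a)<\mathbf u<\mathbf F(\mathbf b)$, and a rational $\epsilon>0$. By Lemma 2.1, for all large $n$,
$$\tilde{\mathbf F}_n(\mathbf a-\epsilon)\le\hat{\mathbf F}_n(\mathbf a)+\eta_n<\mathbf u<\hat{\mathbf F}_n(\mathbf b)-\eta_n\le\tilde{\mathbf F}_n(\mathbf b+\epsilon). \tag{3.2}$$
Hence $\mathbf a-\epsilon\le\tilde{\mathbf F}_n^{-1}(\mathbf u)\le\mathbf b+\epsilon$, and (2.2) at the point $\tilde{\mathbf F}_n^{-1}(\mathbf u)$ gives
$$\hat H_n(\mathbf a-2\epsilon)-\eta_n\ \le\ \tilde C_n(\mathbf u)\ \le\ \hat H_n(\mathbf b+2\epsilon)+\eta_n. \tag{3.3}$$

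Let $n\to\infty$ and then $\epsilon\downarrow0$. Every limit point of $\tilde C_n(\mathbf u)$ then lies in the interval $[H(\mathbf a),H(\mathbf b)]$. So does $C(\mathbf u)$, because
$$\{\mathbf X\le\mathbf a\}\subset\{\mathbf F(\mathbf X)\le\mathbf u\}\subset\{\mathbf X\le\mathbf b\}.$$
By (1.1), the interval has length at most $\sum_k\{F_k(b_k)-F_k(a_k)\}$. The $F_k$ are continuous, so $\mathbf a$ and $\mathbf b$ can be chosen to make this sum as small as we please. Therefore $\tilde C_n(\mathbf u)\to C(\mathbf u)$.

For $\mathbf u$ on the boundary of the cube, take $a_k=-\infty$ when $u_k=0$ and $b_k=\infty$ when $u_k=1$. The corresponding bound on $\tilde F_{kn}^{-1}(u_k)$ is then trivial, so that half of (3.2) is not needed in coordinate $k$. The rest is unchanged, since (1.1) and Lemma 1.1 i) justify the limit in $\epsilon$ at infinite coordinates too. ■

**Comparison with earlier proofs.** The shortest two-stage argument known to us is already shorter than the original one. Written out from first principles, it has four steps:

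1. Apply the strong law at rational points.
2. Use a squeeze to obtain $\tilde H_n(\mathbf x)\to H(\mathbf x)$ for all $\mathbf x$, and likewise for the marginals. Steps 1 and 2 are often replaced by citing the Glivenko–Cantelli and Slutsky theorems.
3. Establish Sklar's identities $H=C\circ\mathbf F$ and $\tilde H_n=\tilde C_n\circ\tilde{\mathbf F}_n$.
4. Use the Lipschitz property of the copulas $\tilde C_n$ to replace $\tilde{\mathbf F}_n(\mathbf x)$ by $\mathbf F(\mathbf x)$ inside $\tilde C_n$.

The proof above keeps step 1, carries out the squeeze of step 2 at the random point $\tilde{\mathbf F}_n^{-1}(\mathbf u)$, and stops. The cost is the line (3.2) and a union bound for $H$. Steps 3 and 4 disappear, and the convergence on $[0,1]^p$ does not even use the fact that $\tilde C_n$ is a copula. No uniform continuity or uniform convergence is involved.

The proof also avoids a gap in the original. The proof of Lemma 2.1 of Carriere (1994) invokes a theorem that requires the empirical measures to converge on all Borel sets at once. For continuous $H$ this fails along every sample sequence, because the countable set $\{\mathbf X_1,\mathbf X_2,\dots\}$ has empirical measure one and $H$-measure zero. The statement of that lemma is nevertheless true.

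**Scope of the argument.** Continuity of $K_n$ served only to make $\tilde C_n$ a copula, so the convergence on $[0,1]^p$ holds without it. The choice $K_n=\delta_0$ gives the pointwise strong consistency of Deheuvels's empirical copula, a step function for which the Lipschitz property in step 4 is false. Also, the exceptional null set does not depend on the kernels. They may therefore be chosen from the data, provided that $K_n\Rightarrow\delta_0$ a.e.

## 4. CONSEQUENCES FOR CORRELATION COEFFICIENTS

Carriere (1994) applied his results to the coefficients of Spearman and Kendall. For a bivariate copula $D$ these are
$$\rho(D)=12\int_{[0,1]^2}uv\,dD(u,v)-3,\qquad \tau(D)=4\int_{[0,1]^2}D\,dD-1. \tag{4.1}$$
For continuous kernels, their consistency follows from Theorem 3.1 by a standard grid argument.

**Corollary 4.1.** Under the hypotheses of Theorem 3.1, $\sup_{\mathbf u}|\tilde C_n(\mathbf u)-C(\mathbf u)|\to0$ a.e. If $p=2$, then also $\rho(\tilde C_n)\to\rho(C)$ and $\tau(\tilde C_n)\to\tau(C)$ a.e.

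*Proof:* Fix a sample sequence along which $\tilde C_n\to C$ pointwise. By (1.1), rounding each coordinate of $\mathbf u\in[0,1]^p$ down to a multiple of $1/m$ lowers the value of any copula by at most $p/m$. There are finitely many rounded points, so $\limsup_n\sup_{\mathbf u}|\tilde C_n(\mathbf u)-C(\mathbf u)|\le p/m$ for every $m$. This proves the first claim.

For $p=2$, the functions $uv$ and $C(u,v)$ are continuous on $[0,1]^2$. Weak convergence therefore gives $\rho(\tilde C_n)\to\rho(C)$ and $\int C\,d\tilde C_n\to\int C\,dC$. Finally, $|\int(\tilde C_n-C)\,d\tilde C_n|\le\sup|\tilde C_n-C|\to0$, so $\tau(\tilde C_n)\to\tau(C)$. ■
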